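# Adversarially-trained regression without a model: few labels, many inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In linear regression, $\ell_\infty$-adversarial training behaves like the lasso, and the number of samples it needs is logarithmic in the number $m$ of features. We ask what remains of this when the linear model is dropped. We allow any dependence of a bounded output on the input and compete with all predictors. We only require each feature to be an unknown Lipschitz function of a Gaussian latent vector of any dimension. Sparsity does not survive, but its statistical benefit does. For fixed accuracy and any fixed slack in the radius, adversarial training over a class built from unlabeled inputs reaches the best possible adversarial risk with $(\log m)^{O(1)}$ labels and $\exp(O(\log^3 m))$ unlabeled inputs. Conversely, at radius $\delta$ every method needs $(\log m)^{\Omega(1/\delta^2)}$ labels and $\exp(\Omega(\log^2 m/\delta^2))$ inputs. The second bound holds even when the output is a known function of the input. The main tool is a nonlinear version of Sudakov's inequality.

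## 1 Introduction

A predictor that withstands small changes of all its inputs at once cannot depend on them in an arbitrary way. For linear regression, Ribeiro, Zachariah and Schön [1] studied this through the identity

$$\max_{\|\Delta\|_\infty\le\delta}\big(y-(x+\Delta)^\top\beta\big)^2=\big(|y-x^\top\beta|+\delta\|\beta\|_1\big)^2 . \tag{1}$$

They observed that $\ell_\infty$-adversarial training gives sparse solutions. Later work proved error bounds that depend on the number $m$ of features only through $\log m$ [2, 3].

The conclusion of [1] suggests that its findings may matter for nonlinear models. Experience with such models seems to point the other way. Robustness demands more data [4], and much of that data can be unlabeled or synthetic [5, 6, 7].

We show that both pictures are correct, in a setting where neither the regression function nor the input distribution has a parametric form. The adversary regularizes so strongly that polylogarithmically many labels suffice. Finding out which predictors are robust requires a superpolynomial number of inputs, and a quasi-polynomial number is enough.

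### 1.1 Setup

Let $(x,y)\in\mathbb R^m\times[-1,1]$ be random. For a predictor $f:\mathbb R^m\to\mathbb R$, define

$$R_\delta(f)=\mathbb E\sup_{\|\Delta\|_\infty\le\delta}\big(y-f(x+\Delta)\big)^2,\qquad R^*_\delta=\inf_f R_\delta(f).$$

The infimum runs over all functions, with outer expectations where needed. Clipping $f$ to $[-1,1]$ does not increase its risk.

Let $\mathcal P_m$ be the set of laws of $x=G(z)$, where $z\sim N(0,I_d)$, the dimension $d$ is arbitrary, and every feature satisfies

$$|G_j(z)-G_j(z')|\le\|z-z'\|_2,\qquad |\mathbb E\,G_j(z)|\le 1 .$$

We call the law of $(x,y)$ *admissible* if the law $\mu$ of $x$ lies in $\mathcal P_m$. The conditional law of $y$ is arbitrary. The learner receives $n$ labeled pairs and $N$ unlabeled inputs, all independent. It does not know $G$ or $d$, and never sees $z$.

There is a counterpart of (1) for general predictors. A *$\delta$-bracket* is a pair of functions $l,u:\mathbb R^m\to[-1,1]$ such that $l(x)\le u(x')$ whenever $\|x-x'\|_\infty\le2\delta$. Its cost is

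$$L(l,u)=\mathbb E\Big(\Big|y-\frac{u(x)+l(x)}2\Big|+\frac{u(x)-l(x)}2\Big)^2=\mathbb E\max\{y-l(x),\,u(x)-y\}^2 .$$

The half-width of the bracket takes the place of $\delta\|\beta\|_1$.

**Lemma 1 (Dual formulation).**

1. For every $f:\mathbb R^m\to[-1,1]$ there is a $\delta$-bracket with $L(l,u)=R_\delta(f)$.
2. For every $\delta$-bracket, the predictor $f_l(x)=\sup_{\|\Delta\|_\infty\le\delta}l(x+\Delta)$ satisfies $R_\delta(f_l)\le L(l,u)$.
3. For every $(\delta+\eta)$-bracket there is a $\delta$-bracket of no larger cost whose two functions are $1/\eta$-Lipschitz for $\|\cdot\|_\infty$.

### 1.2 Summary of the contributions

Throughout, $c$ and $C$ denote positive absolute constants.

**C-1.** We *prove that polylogarithmically many labels and quasi-polynomially many inputs suffice for every admissible law.*

**Theorem 2.** Let $\delta>0$ and $\varepsilon,\eta\in(0,1]$. Suppose that

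$$n\ge\Big(\frac{2\log 2m}{\varepsilon\eta}\Big)^{C/(\varepsilon\eta)^2},\qquad N\ge\exp\Big(\frac{C}{(\varepsilon\eta)^2}\log^3\frac{2m}{\varepsilon\eta}\Big).$$

From the unlabeled inputs one can construct a finite class $\mathcal H$ of continuous predictors such that adversarial training,

$$\hat f\in\arg\min_{f\in\mathcal H}\ \frac1n\sum_{i=1}^n\max_{\|\Delta_i\|_\infty\le\delta}\big(y_i-f(x_i+\Delta_i)\big)^2,$$

satisfies, for every admissible law,

$$\mathbb E\,R_\delta(\hat f)\le R^*_{\delta+\eta}+\varepsilon .$$

If $\mu$ is known, no unlabeled inputs are needed.

The slack $\eta$ costs little at most radii. Indeed, $R^*_\delta$ is nondecreasing with values in $[0,1]$, so $\int_0^\infty(R^*_{\delta+\eta}-R^*_\delta)\,d\delta\le\eta$. Section 2.1 shows that without slack, exponentially many labels can be necessary.

**C-2.** We *prove that neither kind of data can be reduced much further.*

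**Theorem 3.** Fix $0<\delta\le c$ and let $m$ be large enough. In each of the following cases, for every estimator there is an admissible law with $\mathbb E\,R_\delta(\hat f)\ge R^*_{2\delta}+1/2$.

1. $n\le(\log m)^{c/\delta^2}$, even if $\mu$ is known.
2. $n+N\le\exp(c\log^2m/\delta^2)$, even if it is known that $y=\operatorname{sign}(x_1)$.

Take $\eta=\delta$ and a fixed $\varepsilon<1/2$. As $m\to\infty$, the number of labels needed is then $(\log m)^{\Theta(1/\delta^2)}$. The number of inputs needed lies between $\exp(\Omega(\log^2m/\delta^2))$ and $\exp(O(\log^3m/\delta^2))$. We do not close this gap of one logarithm in the exponent.

### 1.3 Related work

**Adversarial training beyond linear models.** Minimax rates for adversarial regression with $s$-Hölder targets contain the usual term $n^{-2s/(2s+m)}$; see [8] and its references. For unrestricted input laws, robust classification needs exponentially many samples [9]. Lipschitz images of a Gaussian vector were used in [10] to prove limits on robustness. Slack in the radius is the "tolerance" of [11]. Reformulations like Lemma 1 are standard in the transport approach to adversarial risk [12].

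**Robustness and unlabeled data.** In a mixture of two Gaussians, robustness multiplies the sample size by about $\sqrt m$ [4], and unlabeled data can supply the difference [5, 6]. For a given hypothesis class, [13] bounds the number of labels by a combinatorial dimension of the class. Theorems 2 and 3 concern the class of all predictors.

**Lipschitz functions in high dimension.** Austin [14] showed that, under connected and locally connected product measures, $\ell_\infty$-Lipschitz functions are close to functions of few coordinates. He also asked about non-product measures. Suprema of arbitrary Gaussian processes are sparsified in [15]. Approximation by few coordinates fails in $\mathcal P_m$ (Section 2.1).

Bizeul and Klartag [16] showed that Euclidean Lipschitz functions of $d$ Gaussian variables have metric entropy $d^{\Theta(1/\alpha^2)}$ at a fixed scale $\alpha$. Part 1 of Theorem 3 transplants this phenomenon to $\ell_\infty$. Our Proposition 4 replaces $d$ by the squared Gaussian width of the gradients available at each point. Its closest relatives are Sudakov's inequality for linear functions and Talagrand's version for bilinear forms [17].

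**Learning the generator.** Known Wasserstein rates for Lipschitz generators are of order $N^{-1/d}$ in the latent dimension [18]. Proposition 5 does not depend on $d$.

## 2 Adversarial training with unrestricted predictors

Let $\mathcal L$ be the set of functions $F:\mathbb R^m\to[-1,1]$ that are $1$-Lipschitz for $\|\cdot\|_\infty$. Put

$$d_{\rm BL}(\mu,\nu)=\sup_{F\in\mathcal L}|\mathbb E_\mu F-\mathbb E_\nu F|.$$

Theorem 2 follows from two propositions. The first says that $\mathcal L$ is small when seen through any $\mu\in\mathcal P_m$. The second says that $\mu$ can be learned.

**Proposition 4.** Let $\mu\in\mathcal P_m$, $\alpha\in(0,1]$ and $k=\lceil32/\alpha^2\rceil$. A subset of $\mathcal L$ whose elements are more than $\alpha$ apart in $L^2(\mu)$ has at most $e^H$ elements, where

$$H=(2k^{15}\log 2m)^k .$$

**Proposition 5.** Let $\tau\in(0,1]$ and $N\ge\exp(C\tau^{-2}\log^3(2m/\tau))$. There is an estimator $\hat\mu$ based on $N$ inputs, with values in a finite subset of $\mathcal P_m$, such that $\mathbb E\,d_{\rm BL}(\hat\mu,\mu)\le\tau$ for all $\mu\in\mathcal P_m$.

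*Proof of Lemma 1.* For part 1, let $l(x)$ and $u(x)$ be the infimum and supremum of $f$ on the ball of radius $\delta$ around $x$. Two such balls intersect when their centers are within $2\delta$, so this is a bracket. Its cost is $R_\delta(f)$.

For part 2, the bracket property gives $l(x)\le f_l(x+\Delta)\le u(x)$ whenever $\|\Delta\|_\infty\le\delta$.

For part 3, put

$$\tilde l(x)=\sup_v\Big\{l(v)-\frac{\|x-v\|_\infty}\eta\Big\},\qquad \tilde u(x)=\inf_v\Big\{u(v)+\frac{\|x-v\|_\infty}\eta\Big\}.$$

These functions are $1/\eta$-Lipschitz, with $l\le\tilde l\le1$ and $-1\le\tilde u\le u$. Let $\|x-x'\|_\infty\le2\delta$, take any $v,v'$, and set $t=\|x-v\|_\infty+\|x'-v'\|_\infty$. If $t\le2\eta$, then $l(v)\le u(v')$. Otherwise $l(v)-u(v')\le2<t/\eta$. Hence $\tilde l(x)\le\tilde u(x')$. The new intervals lie inside the old ones, so the cost does not increase. ∎

*Proof of Theorem 2.* Set $\alpha=\tau=\varepsilon\eta/64$ and take $\hat\mu$ from Proposition 5, or $\hat\mu=\mu$ if $\mu$ is known. By Proposition 4, a maximal $\alpha$-separated set partitions $\mathcal L$ into at most $e^H$ cells of diameter at most $2\alpha$ in $L^2(\hat\mu)$.

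For each ordered pair of cells that contains $(\eta l,\eta u)$ for some $\delta$-bracket, select one such bracket. Let $\mathcal H$ consist of the predictors $f_l$ of the selected brackets. They are Lipschitz, and $|\mathcal H|\le e^{2H}$.

Let $(l,u)$ be any $1/\eta$-Lipschitz $\delta$-bracket, and let $(l',u')$ be the selected bracket in the same cells. Since $\eta|l-l'|/2\in\mathcal L$,

$$\eta\,\mathbb E_\mu|l-l'|\le2\alpha+2d_{\rm BL}(\hat\mu,\mu),$$

and likewise for $u-u'$. The integrand of $L$ is $4$-Lipschitz in each endpoint. Lemma 1 therefore gives

$$\min_{f\in\mathcal H}R_\delta(f)\le R^*_{\delta+\eta}+\frac{16}\eta\big(\alpha+d_{\rm BL}(\hat\mu,\mu)\big).$$

The last term has mean at most $\varepsilon/2$.

The labeled sample is independent of $\mathcal H$, and the losses lie in $[0,4]$. By Hoeffding's maximal inequality, empirical minimization over $\mathcal H$ adds at most $4\sqrt{H/n}$ in expectation. This is at most $\varepsilon/2$ when $n\ge64H/\varepsilon^2$, which holds if $C$ is large enough. ∎

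### 2.1 Examples

Write $[t]_a$ for $t$ clipped to $[-a,a]$.

**Admissible inputs.** After rescaling, $\mathcal P_m$ contains the isotropic and latent feature inputs of [1], and centered Gaussian inputs with any covariance. It also contains random features with a Lipschitz activation, and the output of any generative network whose output units are each $1$-Lipschitz and centered. The map $G$ as a whole may have Euclidean Lipschitz constant $\sqrt m$.

**Sparsity fails.** Let $y=\operatorname{sign}(z_0)$ and $x_j=[z_0]_{a_j}$, where $a_j=(z_j-\sqrt{\log m})_+$. Each feature is nonzero with probability at most $m^{-1/2}$. A predictor that uses $o(\sqrt m)$ features therefore has risk at least $1-o(1)$, even without an adversary.

However, $\max_ja_j\to\infty$ in probability. The sign of the observed feature of largest magnitude thus has adversarial risk at most $4\mathbb P(|z_0|\le2\delta)+o(1)$.

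**Some assumption on the inputs is needed.** If $x$ is uniform on $\{\pm1\}^m$ and $\delta+\eta<1$, then $R^*_{\delta+\eta}=0$ for every deterministic labeling. Learning a random labeling takes $\Omega(2^m)$ labels.

**The slack is needed.** Let $m=2p$ and $\kappa=\delta/p$. Put $s=[z_0/2]_\delta$ and $t_i=[z_i/2]_\kappa$ for $i\le p$, and let $x=(s\mathbf 1+t,\ s\mathbf 1-t)$. Then

$$\|x-x'\|_\infty=|s-s'|+\|t-t'\|_\infty .$$

With probability at least $1-4\delta$, the pair $(s,t)$ is a corner, that is, a point of $\{\pm\delta\}\times\{\pm\kappa\}^p$. Draw independent fair signs $\theta(t)$. Set $y=(\operatorname{sign}s+\theta(t))/2$ at corners and $y=0$ elsewhere.

Give each corner the interval with endpoints $\operatorname{sign}(s)/2$ and $\theta(t)/2$, and give all other points $[-1,1]$. Two corners within distance $2\delta$ share $s$ or $t$, so this is a $\delta$-bracket. Hence $R^*_\delta\le1/4+4\delta$.

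On the other hand, the adversary can replace $s$ by $0$. If $t$ has not been seen in the labeled sample, $y$ then has conditional variance $1/2$. Every estimator thus has average risk at least $(1-4\delta-n2^{-p})/2$, although $\mu$ is known.

### 2.2 Proof of Proposition 4

Let $J(z)$ be the Jacobian of $G$, set to zero where it does not exist. Let $\zeta\sim N(0,I_d)$ and $w=\sqrt{2\log2m}$. The rows of $J(z)$ have Euclidean norm at most $1$, so

$$\mathbb E_\zeta\|J(z)\zeta\|_\infty\le w\quad\text{for every }z. \tag{2}$$

For $F\in\mathcal L$, the function $f=F\circ G$ is $1$-Lipschitz. Wherever $f$ and $G$ are both differentiable, which is almost everywhere,

$$|\nabla f(z)^\top v|\le\|J(z)v\|_\infty\quad\text{for all }v\in\mathbb R^d. \tag{3}$$

At each point, the gradients of all such $f$ therefore lie in one set of Gaussian width at most $w$. The difficulty is that this set changes with $z$.

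We split $z$ into many small independent blocks. As a function of one block, a smoothed version of $f$ is almost affine. It can be recovered from about $w^2$ values by a constrained linear regression. Doing this block by block, as in the decoding of product codes [19], recovers $f$ from its values on a grid. We treat one block first. The coefficient $1$ in front of the incoming error is what allows the step to be repeated.

**Lemma 6 (One block).** Let $K$ be a compact convex set of affine functions $\kappa(\xi)=b_0+b^\top\xi$ with $b_0^2+\|b\|_2^2\le1$ and $\mathbb E\sup_K b^\top\zeta\le w$. Let $\phi:\mathbb R^d\to[-1,1]$, $\lambda\in K$, $M>0$ and $r\ge w^2M^6$.

Draw independent standard Gaussian vectors $\xi^1,\dots,\xi^r$. Write $P_r$ for the average over them and $P$ for the Gaussian mean. Let $\psi\in\mathbb R^r$ be any random vector, possibly dependent on the sample, and let $\hat\lambda$ minimize $P_r(\psi-\kappa)^2$ over $\kappa\in K$. Then

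$$\mathbb E\,P(\hat\lambda-\phi)^2\le\mathbb E\,P_r(\psi-\phi)^2+P(\lambda-\phi)^2+16/M^2 .$$

*Proof.* Work in $L^2(P_r)$ and put $A=\psi-\phi$ and $B=\lambda-\phi$. Projection onto a convex set gives $\langle\psi-\hat\lambda,\lambda-\hat\lambda\rangle\le0$. So $\hat\lambda$ lies in the ball with diameter $[\psi,\lambda]$, and

$$\|\hat\lambda-\phi\|\le\tfrac12\|A+B\|+\tfrac12\|A-B\|\le(\|A\|^2+\|B\|^2)^{1/2}.$$

It remains to show that $\mathbb E\sup_K(P-P_r)(\kappa-\phi)^2\le16/M^2$. The function $\omega(t)=\min(t^2,M^2)$ is $2M$-Lipschitz, and $0\le t^2-\omega(t)\le t^4/(4M^2)$. Since

$$P(\kappa-\phi)^4\le(3^{1/4}+1)^4<32,$$

replacing the square by $\omega$ costs at most $8/M^2$. With independent fair signs $\sigma_a$, symmetrization and the contraction principle [20, Chapters 4 and 6] give

$$\mathbb E\sup_K(P-P_r)\,\omega(\kappa-\phi)\le4M\,\mathbb E\sup_K\frac1r\sum_a\sigma_a\kappa(\xi^a)\le\frac{4M(1+w)}{\sqrt r}\le\frac8{M^2}.$$

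Here we used that $r^{-1/2}\sum_a\sigma_a\xi^a$ is standard Gaussian and that $w\ge1$. ∎

*Proof of Proposition 4.* Set

$$T=k^2,\qquad M^2=32k^3,\qquad r=\lceil w^2M^6\rceil .$$

**Splitting.** With independent standard Gaussian vectors $\xi_0,\dots,\xi_T$, write

$$z=k^{-1/2}\xi_0+(1-1/k)^{1/2}\,\bar\xi,\qquad\bar\xi=T^{-1/2}(\xi_1+\dots+\xi_T).$$

Fix $F\in\mathcal L$ and let $\phi(\xi_1,\dots,\xi_T)=\mathbb E_{\xi_0}f(z)$. Let $f=\sum_jf_j$ be the Hermite decomposition by degree. Then

$$\sum_jj\|f_j\|^2=\mathbb E\|\nabla f\|_2^2\le1,\qquad\phi=\sum_j(1-1/k)^{j/2}f_j(\bar\xi).$$

Writing $\phi_{\le k}$ for the sum over $j\le k$, we obtain

$$\mathbb E(f(z)-\phi)^2\le1/k,\qquad\mathbb E(\phi-\phi_{\le k})^2\le1/k. \tag{4}$$

Let $\xi_{-i}$ denote the blocks $\xi_1,\dots,\xi_T$ other than $\xi_i$. For fixed $\xi_{-i}$, let $\lambda_i=b_0+b^\top\xi_i$ be the orthogonal projection of $\phi$ onto the affine functions of $\xi_i$. A Hermite expansion in $\xi_i$, together with $j(1-1/k)^j\le k$, gives

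$$\mathbb E(\phi-\lambda_i)^2\le\tfrac12\mathbb E\|\nabla^2_{\xi_i}\phi\|_{\rm F}^2=\frac1{2T^2}\sum_jj(j-1)(1-1/k)^j\|f_j\|^2\le\frac1{2k^3}. \tag{5}$$

Since $|\phi|\le1$, we have $b_0^2+\|b\|_2^2\le1$. Gaussian integration by parts gives

$$b=\big((1-1/k)/T\big)^{1/2}\,\mathbb E[\nabla f(z)\mid\xi_{-i}].$$

By (3), $\lambda_i$ therefore belongs to

$$K(\xi_{-i})=\Big\{b_0+b^\top\xi_i:\ b_0^2+\|b\|_2^2\le1,\ \ |b^\top v|\le\mathbb E\big[\|J(z)v\|_\infty\mid\xi_{-i}\big]\ \text{for all }v\Big\}.$$

This set does not depend on $F$. By (2), it satisfies the assumptions of Lemma 6.

**Encoding.** Draw a grid of independent standard Gaussian vectors $\xi_i^a$, for $i\le T$ and $a\le r$. Consider the array

$$\Phi(a_1,\dots,a_T)=\phi(\xi_1^{a_1},\dots,\xi_T^{a_T}).$$

Equip arrays with the root mean square norm, so that $\|\Phi\|\le1$. Let $V$ be the span of the arrays that depend on at most $k$ indices. Its dimension is at most $(Tr)^k$. Fix a $k^{-1/2}$-net $\mathcal N$ of the unit ball of $V$, with

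$$|\mathcal N|\le(3\sqrt k)^{(Tr)^k}.$$

The *code* of $F$ is the point $\psi_0\in\mathcal N$ closest to the projection of $\Phi$ onto $V$, with ties broken in a fixed order. Each monomial of $\phi_{\le k}$ involves at most $k$ blocks, so the array of $\phi_{\le k}$ lies in $V$. By (4) and Pythagoras' theorem, $\mathbb E\|\psi_0-\Phi\|^2\le2/k$.

**Decoding.** We define functions $\psi_i(\xi_1,\dots,\xi_i,a_{i+1},\dots,a_T)$ recursively. Fix $\xi_1,\dots,\xi_{i-1}$ and $a_{i+1},\dots,a_T$, and put $\xi_j=\xi_j^{a_j}$ for $j>i$. As $a_i$ varies, $\psi_{i-1}$ provides $r$ values. Regress them on $\xi_i^1,\dots,\xi_i^r$ by least squares over $K(\xi_{-i})$, taking the solution of smallest norm. The fitted affine function of $\xi_i$ is $\psi_i$.

Given the grid, $\psi_T$ depends on $F$ only through its code.

Let $e_i=\mathbb E(\psi_i-\phi)^2$. Here the first $i$ blocks are fresh Gaussian vectors, the others are uniformly chosen grid points, and the expectation includes the grid. In step $i$, the vectors $\xi_i^1,\dots,\xi_i^r$ are independent of $\xi_{-i}$, which is standard Gaussian. Apply Lemma 6 conditionally on $\xi_{-i}$, with $\lambda=\lambda_i$, and then use (5):

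$$e_i\le e_{i-1}+\frac1{2k^3}+\frac{16}{M^2}=e_{i-1}+\frac1{k^3}.$$

Since $e_0\le2/k$ and $T=k^2$, we get $e_T\le3/k$. The difference $f(z)-\phi$ is orthogonal to all functions of $\xi_1,\dots,\xi_T$. Hence, by (4),

$$\mathbb E\big(\psi_T-F(G(z))\big)^2\le4/k\le\alpha^2/8 .$$

**Counting.** Take a finite subset of $\mathcal L$ whose elements are more than $\alpha$ apart. For some grid, the squared decoding error averaged over this subset is at most $\alpha^2/8$. At least half of its elements are then decoded within distance $\alpha/2$. By the triangle inequality, these have distinct codes. The subset therefore has at most $2|\mathcal N|$ elements.

Finally, $Tr\le2^{16}k^{11}w^2$ and $k\ge32$ give $\log(2|\mathcal N|)\le(k^{15}w^2)^k=H$. ∎

The norm entered only through (2), (3) and the Lipschitz property of $f$. The bound $(k^{15}w^2)^k$ therefore holds for any attack norm in which $G$ is $1$-Lipschitz and (2) holds with some $w\ge1$.

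### 2.3 Proof of Proposition 5

We show that every $\mu\in\mathcal P_m$ is close to the law of a low-degree polynomial in polynomially many random signs. We obtain error $153\tau$, and rescaling $\tau$ then gives the claim.

**Reducing the degree.** Put $z_t=z\cos t+\zeta\sin t$ and $\vartheta=\tau/w$. The derivative $\dot z_t$ is standard Gaussian and independent of $z_t$. As in the Maurey–Pisier argument [21], (2) gives

$$\mathbb E\|G(z_\vartheta)-G(z)\|_\infty\le\int_0^\vartheta\mathbb E\|J(z_t)\dot z_t\|_\infty\,dt\le\tau .$$

The map $\bar G(z)=\mathbb E_\zeta G(z_\vartheta)$ is obtained by multiplying the Hermite component of degree $j$ by $\cos^j\vartheta\le e^{-j\vartheta^2/2}$. Let $Q$ be its truncation at degree

$$q=\lceil\vartheta^{-2}\log(2m/\tau^2)\rceil .$$

Each $G_j$ has variance at most $1$, so $\mathbb E\|\bar G-Q\|_2^2\le me^{-q\vartheta^2}\le\tau^2$. Thus

$$\mathbb E\|G(z)-Q(z)\|_\infty\le2\tau,\qquad\mathbb E\|Q(z)\|_2^2\le2m. \tag{6}$$

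**Reducing the dimension.** Let $B=1+\sqrt{2\log(2m/\tau)}$. By Gaussian concentration, $\mu([-B,B]^m)\ge1-\tau$. Divide this box into $S\le(3B/\tau)^m$ cubes of side at most $\tau$. Call a cube *heavy* if its mass is at least $\tau/S$. The heavy cubes carry mass at least $1-2\tau$. Set

$$h=\log(S/\tau),\qquad D=\lceil16h^2/\tau^4\rceil .$$

Let $\Xi$ be a $d\times D$ matrix of independent standard Gaussian entries, and let $\sigma$ be uniform on $\{\pm D^{-1/2}\}^D$. Let $\nu_\Xi$ be the law of $G(\Xi\sigma)$ given $\Xi$. Then $\mathbb E\,\nu_\Xi=\mu$.

For fixed $\sigma,\sigma'$, the vectors $\Xi\sigma$ and $\Xi\sigma'$ are standard Gaussian with correlation $\rho=\sigma^\top\sigma'$. By Nelson's hypercontractive inequality [22], they both fall in a given set of Gaussian measure $p$ with probability at most $p^{2/(1+|\rho|)}\le p^{2-2|\rho|}$.

Now take $\sigma,\sigma'$ independent, so that $\rho$ is an average of $D$ fair signs. For a heavy cube $A$, Cauchy–Schwarz and Hoeffding's lemma give

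$$\frac{\operatorname{Var}\nu_\Xi(A)}{\mu(A)^2}\le\mathbb E\,e^{2h|\rho|}-1\le2h\,\mathbb E\big[|\rho|e^{2h|\rho|}\big]\le\frac{2h}{\sqrt D}\big(2e^{8h^2/D}\big)^{1/2}\le\tau^2 .$$

Hence $\mathbb E\sum_{A\text{ heavy}}|\nu_\Xi(A)-\mu(A)|\le\tau$. On each cube, any $F\in\mathcal L$ is within $\tau/2$ of its value at the center. Each of the two measures puts expected mass at most $2\tau$ outside the heavy cubes. Therefore

$$\mathbb E\,d_{\rm BL}(\nu_\Xi,\mu)\le6\tau .$$

By this bound, (6) and Markov's inequality, some $\Xi$ has both of the following properties:

- the law of $Q(\Xi\sigma)$ is within $24\tau$ of $\mu$;
- $\mathbb E_\sigma\|Q(\Xi\sigma)\|_2^2\le6m$.

The map $\sigma\mapsto Q(\Xi\sigma)$ has degree at most $q$. Such maps form a Euclidean space of dimension at most $m(D+1)^q$, with norm $(\mathbb E_\sigma\|\cdot\|_2^2)^{1/2}$. This space does not depend on $\mu$, and its distance dominates $d_{\rm BL}$ between the corresponding laws.

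Take a $\tau$-net of its ball of radius $\sqrt{6m}$. This covers $\mathcal P_m$ by $W$ balls of radius $25\tau$, where

$$\log W\le m(D+1)^q\log\big(1+2\sqrt{6m}/\tau\big)\le\exp\big(C\tau^{-2}\log^3(2m/\tau)\big).$$

Doubling the radius, we may take the centers $\mu_1,\dots,\mu_W$ in $\mathcal P_m$.

**Selecting a center.** We use the minimum distance method of Yatracos [23]. For each pair of centers, choose a function in $\mathcal L$ that attains their distance up to $\tau$. Let $d'$ be defined like $d_{\rm BL}$, using only these functions. Let $\hat\mu$ be a center closest in $d'$ to the empirical law $\mu_{\rm emp}$.

If $d_{\rm BL}(\mu_a,\mu)\le50\tau$, then

$$d_{\rm BL}(\hat\mu,\mu)\le51\tau+d'(\hat\mu,\mu_a)\le51\tau+2d'(\mu_a,\mu_{\rm emp})\le151\tau+2d'(\mu,\mu_{\rm emp}).$$

Hoeffding's maximal inequality gives $\mathbb E\,d'(\mu,\mu_{\rm emp})\le\sqrt{2\log(2W^2)/N}$. This is at most $\tau$ for the stated $N$. ∎

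## 3 The dependency of the sample sizes on $m$

We now prove Theorem 3. In both parts the law is drawn at random, and it suffices to bound the average excess risk. All limits are as $m\to\infty$ with $\delta$ fixed.

### 3.1 Proof of Theorem 3: labels

Let $d=\lfloor\log m/\log5\rfloor$ and $x=Az$. Choose the $m$ rows of $A$ to be unit vectors that include a $1/2$-net of the sphere. Then $\|Av\|_\infty\ge\|v\|_2/2$ for all $v$.

Let $k=\lfloor10^{-8}/\delta^2\rfloor$, which is positive for small $\delta$. Let $\Phi(z)$ be the vector of all products of $k$ distinct coordinates of $z$, divided by $\binom dk^{1/2}$. Draw a standard Gaussian vector $\theta$ and set

$$p(z)=\theta^\top\Phi(z),\qquad y=\operatorname{sign}p(z).$$

By the law of large numbers for U-statistics, $\|\Phi(z)\|_2\to1$ in probability. So $p(z)$ converges in law to $N(0,1)$.

**A good predictor exists.** Given an input attacked at radius $2\delta$, choose $\hat z$ so that $A\hat z$ is closest to it in $\|\cdot\|_\infty$, and predict $\operatorname{sign}p(\hat z)$. Then $\|\hat z-z\|_2\le8\delta$. We have

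$$\mathbb E\|\nabla^jp(z)\|_{\rm F}^2=k(k-1)\cdots(k-j+1)\le k^j.$$

Taylor's formula therefore gives

$$\mathbb E\sup_{\|v\|_2\le8\delta}|p(z+v)-p(z)|\le e^{8\delta\sqrt k}-1\le10^{-3}.$$

The adversary succeeds with probability at most $\mathbb P(|p(z)|\le1/30)+0.03$, which is below $0.06$ for large $m$. Hence $\mathbb E_\theta R^*_{2\delta}\le1/4$.

**It cannot be found.** Give the learner the latent vectors $z_i$ and the real values $p(z_i)$. This reveals only $\Pi\theta$, where $\Pi$ projects onto the span of the $\Phi(z_i)$.

Since $\mathbb E\,\Phi\Phi^\top=I/\binom dk$, the term $(\Pi\theta)^\top\Phi(z)$ has second moment at most $n/\binom dk$. This tends to zero when $n\le(\log m)^{k/2}$. The remaining part of $p(z)$ is symmetric given the data and $z$. So the conditional mean of $y$ tends to zero in probability, and every estimator has average risk at least $1-o(1)$, even on clean inputs. ∎

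With $A=I_m$, the same argument shows that $\ell_2$ attacks require $m^{c/\delta^2}$ labels. The difference between lasso-like and ridge-like adversaries in [1] thus persists without a linear model.

### 3.2 Proof of Theorem 3: inputs

We store the output many times, each copy multiplied by a secret sign from a large table. The address of that sign is stored next to the copy. Most copies are too faint to survive an attack, but at least one is strong.

Assume $\delta\le1/30$. Let $M=2^b$ be the largest power of two not exceeding $\exp(\log^2m/(1352\,\delta^2))$, and let $B=\lfloor(m-1)/(b+1)\rfloor$. The latent vector consists of $z_0$ and $B$ groups of $M$ coordinates. The coordinates in each group are indexed by $\{\pm1\}^b$.

In group $j$, let $I_j\in\{\pm1\}^b$ be the index of the largest coordinate. Let $\Gamma_j$ be its gap to the second largest, and put $g_j=\min(1,\Gamma_j/2)$. Draw a table of independent fair signs $\theta_{j,I}$. The features are $x_1=[z_0]_\delta$, followed by the $B$ groups

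$$\big(g_jI_j,\ \ \theta_{j,I_j}[z_0]_{g_j}\big)\in\mathbb R^{b+1},$$

and padded with zeros. The output is $y=\operatorname{sign}(z_0)=\operatorname{sign}(x_1)$.

The features of group $j$ vanish wherever $I_j$ changes. So every feature is continuous and piecewise linear, with gradient of norm at most $1$ and values in $[-1,1]$. The law is admissible for every $\theta$.

**A good predictor exists.** Put $a=\sqrt{2\log M}$, so that $13\delta a\le\frac12\log m$. A standard Gaussian exceeds $a$ with probability at most $1/(2M)$. Consider the event that one coordinate of the group lies in $(a+12\delta,a+13\delta)$ and all the others are below $a$. It shows that

$$\mathbb P(\Gamma_j>12\delta)\ge M\cdot\frac{\delta\,e^{-(a+13\delta)^2/2}}{\sqrt{2\pi}}\cdot\frac12\ge\frac\delta{10\sqrt m}.$$

The groups are independent and $B/\sqrt m\to\infty$. Thus $\max_jg_j>6\delta$ with probability $1-o(1)$.

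Given an input attacked at radius $2\delta$, select the group whose first feature has the largest magnitude. On the event above, this group has $g_j>2\delta$, so the observed signs reveal $I_j$. If also $|z_0|>2\delta$, the sign of its last feature is $\theta_{j,I_j}y$. A predictor that knows the table then outputs $y$. Hence, for every $\theta$ and large $m$,

$$R^*_{2\delta}\le4\,\mathbb P(|z_0|\le2\delta)+o(1)\le1/4 .$$

**It cannot be found.** Let the adversary set $x_1$ to zero. With probability at least $1-(n+N)B/M$, none of the $B$ addresses $(j,I_j)$ of the test point occurs in a training input.

On this event, flip the sign of the test point's $z_0$ and of its $B$ table entries. This preserves the joint law, the training data and the attacked test input, but it changes $y$ to $-y$. Every estimator therefore has average adversarial risk at least

$$1-(n+N)B/M .$$

This tends to $1$ when $n+N\le\exp(\log^2m/(2000\,\delta^2))$. ∎

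## 4 Conclusion

The lasso-like economy of $\ell_\infty$-adversarial training does not require a linear model or a sparse solution. When each feature is a Lipschitz function of a Gaussian latent vector, the class of all robust predictors has polylogarithmic entropy, up to a slack in the radius. Few labels are then needed. The larger cost is learning the input distribution, which takes superpolynomially but only quasi-polynomially many inputs in the worst case.

The results are information-theoretic, and the constants are large. We give no efficient construction of the class $\mathcal H$. The lower bounds are for constant accuracy, so the sharp dependence on $\varepsilon$ remains open. So does the exact power of $\log m$, between two and three, in the exponent of the number of inputs.
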